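# Active Integrity Constraints and Revision Programming across Semantics: Expressive Power and the Size of Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caroprese and Truszczyński proved that active integrity constraints and revision programs are interchangeable when both are read under the same semantics. We extend their theorem to all pairs among eight semantics: their six, justified revisions of normal programs, and grounded repairs. We work with $n$ propositional atoms and require a translation to preserve the repairs of every database. We characterize the update operators definable under each semantics, and so determine exactly when a translation over the same atoms exists. In particular, founded repairs can always be expressed as justified revisions of a normal program, and the converse fails. We then determine the worst-case size of the translation, when one exists, for all 56 ordered pairs. It is polynomial for 42 pairs. For inputs of polynomial size it is $2^{n\pm o(n)}$ for nine pairs and $3^{n\pm o(n)}$ for five. These bounds are unconditional. With auxiliary atoms that are initially absent, founded, grounded, justified and justified weak repairs become intertranslatable in polynomial time. Translating founded repairs into normal programs still needs size $2^{n^{\Omega(1)}}$ if repairs must correspond one-to-one.

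## 1 Introduction

A repair policy tells us which consistent databases may replace an inconsistent one. It is written before the data are known, so its meaning is an *update operator*, which maps each database to the set of its admissible replacements. Active integrity constraints (Caroprese et al. 2006) and revision programs (Marek and Truszczyński 1998) are two languages for such policies. The first was introduced with the semantics of founded repairs, and the second with justified revisions of normal programs.

The main theorem of Caroprese and Truszczyński (2011) connects the two languages. It equips each with six semantics and gives a rule-by-rule bijection that preserves all six. It does not say whether a policy written for one semantics can be expressed under another. In particular, it does not compare the expressive power of the two original proposals.

Their Example 3 illustrates the question. Over the atoms $a,b$, consider
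$$a,b\supset -a,\qquad a,\mathit{not}\ b\supset -a,\qquad \mathit{not}\ a,b\supset -b.$$
Founded repairs take every database to $\emptyset$. The corresponding revision program gives $\{a,b\}$ no justified revision. Yet a different normal program, with the two facts $\mathbf{out}(a)$ and $\mathbf{out}(b)$, defines exactly the intended operator. We ask when such a rewriting exists and how large it must be.

We answer both questions for eight semantics, in the propositional setting and with the full syntax of Caroprese and Truszczyński, which includes constraints and tautological rules.

1. **Existence.** Theorem 1 characterizes the operators definable under each semantics. With at least three atoms, expressive power grows strictly from repairs to founded repairs, to grounded repairs, and to justified repairs of normal programs. This is the reverse of the order of inclusion between these classes of repairs for a fixed normal program.

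2. **Size.** Theorem 2 gives the worst-case size of a translation over the same $n$ atoms for every ordered pair of semantics. In each exponential case it gives the exact base. For the two original proposals, $(n+1)3^n$ normal rules always suffice to express founded repairs, and some sets of $O(n^2)$ active integrity constraints need $3^{n-o(n)}$.

3. **Auxiliary atoms.** Theorem 3 shows which differences survive when new, initially absent atoms are allowed.

Section 2 discusses earlier work and Section 3 fixes the terminology. Section 4 treats expressive power. Sections 5 and 6 prove the upper and lower bounds, and Section 7 treats auxiliary atoms. Section 8 lists open problems.

## 2 Related Work

The closest result is the correspondence theorem of Caroprese and Truszczyński (2011), which we use to pass between the two syntaxes. Later work introduced well-founded repairs (Cruz-Filipe et al. 2013), grounded repairs (Cruz-Filipe 2016), and semantics based on approximation fixpoint theory (Bogaerts and Cruz-Filipe 2018). Those papers compare the repairs that different semantics assign to the *same* constraints. Of these later semantics, we cover grounded repairs only.

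Other work connects the two languages to further formalisms. Przymusinski and Turner (1997) place revision programs and minimal-change updates in a common framework. Feuillade et al. (2019) embed repair semantics in dynamic logic. Bienvenu and Bourgaux (2023) relate active integrity constraints to prioritized databases and give conditions under which several kinds of repairs coincide. We know of no earlier characterization of the definable operators, or of tight bounds on translations between these semantics.

Comparing formalisms by expressiveness and size follows Gogic et al. (1995), Cadoli et al. (2000), Janhunen (2006), Lifschitz and Razborov (2006) and Strass (2015). We also use the following known ideas.

- The property we call convexity was observed for normal programs by Marek and Truszczyński (1998).
- Our canonical normal program resembles the construction of functional dependencies with prescribed keys (Armstrong 1974).
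- The $3^{n-o(n)}$ bound uses the symmetric function with many prime implicants of Dunham and Fridshal (1959). It is related in spirit to the blow-up of Horn approximations (Selman and Kautz 1996).
- Section 7 uses the saturation technique of Eiter and Gottlob (1995), and the guessing of a superset familiar from monotone nondeterministic computation (Grigni and Sipser 1992).

## 3 Repairs and Update Operators — Basic Concepts

**Databases and literals.** Let $At$ be a set of $n\ge1$ atoms. A *database* is a subset of $At$, and $\div$ denotes symmetric difference. The *literals* are $\mathbf{in}(a)$ and $\mathbf{out}(a)$, and $\alpha^D$ is the dual of $\alpha$. For a database $R$, let $\ell_R(a)$ be the literal on $a$ that is true in $R$. For $X\subseteq At$ put
$$R[X]=\{\ell_R(a):a\in X\},\qquad R/X=R[At\setminus X].$$
Thus $R/X$ is the inertia set of the change from $R\div X$ to $R$.

**Programs.** A *rule* $H\leftarrow B$ has a disjunctive head $H$ and a conjunctive body $B$. These are sets of literals, not both empty. All our rules are *proper*, that is, $H^D\cap B=\emptyset$. A rule is *normal* if $|H|\le1$, and a *constraint* if $H=\emptyset$. A *program* $P$ is a set of rules, and $|P|$ is their number.

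A set $L$ of literals *triggers* $H\leftarrow B$ if $B\subseteq L$ and $H\cap L=\emptyset$. It is *open* for $P$ if it triggers some rule of $P$, and *closed* otherwise. A database $R$ *violates* a rule if $R[At]$ triggers it. It is a *model* of $P$ if it violates no rule of $P$. A rule $H\leftarrow B$ *supports* $a$ at $R$ if $B\subseteq R[At]$ and $H\cap R[At]=\{\ell_R(a)\}$. We write $H_P(I)$ for the set of atoms occurring in the heads of the rules of $P$ violated by $I$.

We often use the following immediate fact.

$(*)$ If $R$ is a model of $P$ and $R/Y$ triggers a rule of $P$, then the head of that rule contains a literal of $R[Y]$.

**Active integrity constraints.** The rule $H\leftarrow B$ corresponds to the active integrity constraint whose body consists of the literals in $B\cup H^D$ and whose head consists of the actions in $H$. This is a bijection. It takes (weak) revisions, founded (weak) revisions and justified (weak) revisions to the repairs of the same name, and restricting to proper rules loses no generality (Caroprese and Truszczyński 2011, Theorems 13 and 14). We therefore write everything with programs. In each result, either side of a translation may be read as a set of active integrity constraints.

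**Semantics.** We identify a repair of $I$ with its result $R$, since its actions are then $R[I\div R]$.

**Definition 1 (Eight semantics).** For a model $R$ of $P$ and $X\subseteq At$, consider these conditions.

- (m) For every nonempty $Y\subseteq X$, $R\div Y$ is not a model of $P$.
- (f) Every $a\in X$ is supported at $R$ by a rule of $P$.
- (j) For every nonempty $Y\subseteq X$, $R/Y$ is open for $P$.
- (g) For every nonempty $Y\subseteq X$, $H_P(R\div Y)\cap Y\ne\emptyset$.

For a semantics $s$, let $s(P)(I)$ be the set of models $R$ of $P$ such that $X=I\div R$ meets the conditions listed for $s$.

| $s$ | Name | Conditions |
|---|---|---|
| WR | weak repairs | none |
| MR | (minimal) repairs | (m) |
| FWR | founded weak repairs | (f) |
| FR | founded repairs | (f), (m) |
| JWR | justified weak repairs | (j) |
| JR | justified repairs | (j), (m) |
| NJR | justified repairs, for normal $P$ only | (j) |
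| GR | grounded repairs | (g) |

These are the usual definitions. Condition (j) says that $R[At]$ is a minimal closed set containing the inertia set. For normal programs it implies (m) (Caroprese and Truszczyński 2011, Theorem 16). Condition (g) says that, after any proper subset of the actions is executed, some violated rule offers one of the remaining actions. This is groundedness in the sense of Cruz-Filipe (2016), with disjunctive heads treated by normalization. Clearly (g) implies (m).

**Definition 2 (Update operators).** An *operator* $\Phi$ maps databases to sets of databases. It is *$s$-definable* if $\Phi=s(P)$ for some program $P$ over $At$. Put
$$\Phi_R=\{X\subseteq At:R\in\Phi(R\div X)\},\qquad M=\{R:\emptyset\in\Phi_R\},$$
and, for $R\in M$,
$$S_R=\{a:\{a\}\in\Phi_R\},\qquad \mathit{Min}_R=\{X: R\div Y\notin M\text{ for all nonempty }Y\subseteq X\}.$$
The operator is *convex* if every $\Phi_R$ is closed under subsets. A convex operator is *minimal* if $\Phi_R\subseteq \mathit{Min}_R$ for all $R\in M$. A set $Y$ is *critical at* $R$ if $R\in M$, $Y\notin\Phi_R$, and all proper subsets of $Y$ belong to $\Phi_R$. □

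Convexity means that a result remains admissible after some of its actions have been carried out. For convex $\Phi$ we have $\Phi_R=\emptyset$ when $R\notin M$. Minimality is then equivalent to $\Phi(I)=\{I\}$ for all $I\in M$, which corresponds to postulate (U2) of Katsuno and Mendelzon (1991). Critical sets are nonempty, and for $R\in M$ every set outside $\Phi_R$ contains one.

**Lemma 1.** Every operator $s(P)$ is convex, and its set $M$ is the set of models of $P$. Each of (j) and (g) implies (f).

**Proof:** All four conditions hold for $X=\emptyset$ and pass to subsets. This gives the first statement.

If $R/\{a\}$ triggers a rule, that rule supports $a$ at $R$ by $(*)$. So (j) implies (f). Suppose that $R\div\{a\}$ violates a rule whose head mentions $a$. The head then contains $\ell_R(a)$. The body does not contain $\ell_R(a)$, which is false in $R\div\{a\}$, and by properness it does not contain the dual. Hence $R/\{a\}$ triggers the rule. So (g) implies (f). □

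## 4 The Expressive Power of the Semantics

For an operator $\Phi$ and a database $I$, let $K(I)$ be the union of all sets $Y$ that are critical at $I\div Y$.

**Theorem 1.** An operator $\Phi$ is $s$-definable if and only if it is convex and the following holds for every $R\in M$.

| $s$ | Condition |
|---|---|
| WR | $\Phi_R=2^{At}$ |
| MR | $\Phi_R=\mathit{Min}_R$ |
| FWR | $\Phi_R=2^{S_R}$ |
| FR | $\Phi_R=2^{S_R}\cap \mathit{Min}_R$ |
| NJR, JR | $\Phi_R\subseteq \mathit{Min}_R$ |
| GR | $\Phi_R\subseteq \mathit{Min}_R$, and $X\not\subseteq K(R\div X)$ for all nonempty $X\in\Phi_R$ |
| JWR | if $Y$ is critical at $R$ and $R'/Y=R/Y$, then $Y\notin\Phi_{R'}$ |

Moreover, $2^n$ rules suffice for GR and $(n+1)3^n$ rules suffice for NJR. If $\Phi$ is also FWR-definable, $(n+1)2^n$ rules suffice for NJR.

**Proof:** Convexity is necessary by Lemma 1, so assume it. Let $C$ consist of the constraints $\leftarrow I[At]$ for $I\notin M$. Its set of models is $M$.

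*WR, MR, FWR, FR.* Necessity is immediate from Definition 1. For WR and MR, the program $C$ proves sufficiency. For FWR and FR, add the rule $\ell_R(a)\leftarrow R[At]$ for each $R\in M$ and $a\in S_R$. This rule is never violated, and it supports $a$ at $R$ and nothing else.

*NJR, JR.* Necessity follows from (m). Conversely, let $\Phi$ be minimal. Add to $C$ the normal rules
$$\ell_R(a)\leftarrow R/X\qquad(R\in M,\ X\text{ maximal in }\Phi_R,\ a\in X).$$
Since $X\in \mathit{Min}_R$, the only member of $M$ that satisfies this body is $R$. Thus the set of models remains $M$. It also follows that, for $R\in M$ and $Y\neq\emptyset$, the set $R/Y$ can trigger only rules built from $R$. It triggers the displayed rule exactly when $a\in Y\subseteq X$. Hence $R/Y$ is open if and only if $Y\in\Phi_R$, and the program defines $\Phi$ under NJR and JR.

There are at most $2n3^{n-1}$ distinct rules of this form. There are at most $n2^n$ if each $\Phi_R$ has a single maximal member. Together with $|C|\le 2^n$, this gives both bounds.

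*GR.* Let $\Phi=\mathrm{GR}(P)$. Then $\Phi$ is minimal. If $Y$ is critical at $I\div Y$, condition (g) must fail at $Y$ itself, so $H_P(I)\cap Y=\emptyset$. Hence $H_P(I)\cap K(I)=\emptyset$. Every nonempty $X\in\Phi_R$ meets $H_P(R\div X)$, and necessity follows.

Conversely, let $P$ have one rule for each $I\notin M$, namely
$$I[At\setminus K(I)]^D\leftarrow I[K(I)].$$
Only $I$ violates it. So the set of models is $M$, and $H_P(I)=At\setminus K(I)$ for $I\notin M$. Let $R\in M$. If $\emptyset\ne Y\in\Phi_R$, then $R\div Y\notin M$ and $Y$ meets $H_P(R\div Y)$. If $Y$ is critical at $R$, then $Y\subseteq K(R\div Y)$, so $Y$ misses $H_P(R\div Y)$. Therefore $\mathrm{GR}(P)=\Phi$.

*JWR.* Let $\Phi=\mathrm{JWR}(P)$. If $Y$ is critical at $R$, then $R/Y$ is closed. If $\emptyset\neq Y\in\Phi_{R'}$, then $R'/Y$ is open. This proves necessity.

Conversely, add to $C$ the rules
$$R[X]\cup R[X]^D\leftarrow R/X\qquad(R\in M,\ \emptyset\ne X\in\Phi_R).$$
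The only consistent set of literals that triggers such a rule is $R/X$. So the set of models remains $M$, and $R/Y$ is open for every nonempty $Y\in\Phi_R$. By the assumed condition, $R/Y$ is closed whenever $Y$ is critical at $R$. Hence the program defines $\Phi$. □

Let $\mathcal D(s)$ be the class of $s$-definable operators.

**Corollary 1.** For $n\ge3$,
$$\mathcal D(\mathrm{MR})\subsetneq\mathcal D(\mathrm{FR})\subsetneq\mathcal D(\mathrm{GR})\subsetneq\mathcal D(\mathrm{NJR})=\mathcal D(\mathrm{JR})\subsetneq\mathcal D(\mathrm{JWR}),$$
and $\mathcal D(\mathrm{WR})$ is properly contained in both $\mathcal D(\mathrm{FWR})$ and $\mathcal D(\mathrm{JWR})$. No inclusions hold among the eight classes other than those implied by these.

**Proof:** Every inclusion except $\mathcal D(\mathrm{FR})\subseteq\mathcal D(\mathrm{GR})$ is immediate from Theorem 1 or Definition 1. For that one, let $\Phi$ be FR-definable, let $\emptyset\ne X\in\Phi_R$, and put $I=R\div X$. Then $I\notin M$.

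Suppose that $Y$ is critical at $R'=I\div Y$. Its proper subsets lie in $\mathit{Min}_{R'}$ and $R'\div Y=I\notin M$, so $Y\in \mathit{Min}_{R'}$. Thus $Y\not\subseteq S_{R'}$, and criticality forces $Y=\{a\}$ for some $a$. If $a\in X$, then $R\div(X\setminus\{a\})=R'\in M$. Minimality gives $X=\{a\}$ and $R'=R$, contradicting $Y\notin\Phi_{R'}$. Hence $X\cap K(I)=\emptyset$, as required.

All the non-inclusions follow from six examples, each checked by Theorem 1.

- *FR but not MR:* $M=\{\emptyset\}$ and $\Phi_\emptyset=\{\emptyset\}$.
- *GR but not FR:* $M=\{\emptyset\}$ and $\Phi_\emptyset=\{\emptyset,\{a\},\{b\}\}$.
- *NJR but not GR:* $M=\{\{a,b\},\{a,c\},\{b,c\}\}$. Let $\Phi_R=2^R$ for $R=\{a,b\}$, and $\Phi_R=2^R\setminus\{R\}$ for the other two members of $M$. Then $\{a,b\}\subseteq K(\emptyset)$.
- *WR but not NJR:* every $\Phi_R$ equals $2^{At}$.
- *FWR but not JWR:* $M=\{\emptyset,\{a\}\}$ and $\Phi_R=2^R$ for $R\in M$.
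- *MR but not FWR:* $M=\{\emptyset,\{a,b\}\}$ and $\Phi_R=\mathit{Min}_R$ for $R\in M$. □

## 5 Translations between the Semantics

The programs built for Theorem 1 are large in general. We now show when a given program can be translated more economically.

**Lemma 2.** Let $\Phi=s(P)$, for any of the eight semantics $s$. A program defining $\Phi$ under $t$ can be computed in time polynomial in $n+|P|$ in each of these cases:

1. $t=\mathrm{FWR}$ and $\Phi$ is FWR-definable;
2. $t\in\{\mathrm{FR},\mathrm{GR},\mathrm{JR}\}$ and $\Phi$ is FR-definable;
3. $t=\mathrm{JWR}$ and $\Phi$ is both FWR-definable and JWR-definable.

**Proof:** Let $C$ contain the constraint $\leftarrow B\cup H^D$ for each rule $H\leftarrow B$ of $P$. Let $\nu$ be the disjunction of the bodies of these constraints. It holds exactly in the databases outside $M$.

Fix an atom $a$. For a rule $r$, each of the following properties of $R$ is a disjunction of at most two conjunctions of literals: $r$ supports $a$ at $R$; $R/\{a\}$ triggers $r$; $R\div\{a\}$ violates $r$. By Definition 1 we can therefore compute, in polynomial time, a DNF $\delta_a$ such that
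$$R\models\delta_a\iff a\in S_R\qquad(R\in M).$$

For a formula $\varphi$, let $\varphi^a$ result from dualizing the literals on $a$. Put each formula in the table below into DNF, discard inconsistent terms, and split terms so that each mentions $a$. This takes polynomial time. Write a term as $\alpha\wedge T$, where $\alpha$ is its literal on $a$. For every $a$ and every term, form the indicated rule.

| Program | Formula | Rule |
|---|---|---|
| $Q_0$ | $\delta_a$ | $\alpha\leftarrow\alpha,T$ |
| $Q_1$ | $\delta_a\wedge\nu^a$ | $\alpha\leftarrow T$ |
| $Q_2$ | $\nu\wedge\nu^a$ | $\alpha\leftarrow T$ |
| $Q_3$ | $\delta_a\wedge(\delta_a)^a$ | $\{\alpha,\alpha^D\}\leftarrow T$ |

Let $Q_4$ consist of the rules $\mathbf{in}(a)\,|\,\mathbf{out}(a)\,|\,\mathbf{in}(b)\,|\,\mathbf{out}(b)\leftarrow$ for $a\ne b$.

The rules of $Q_0$, $Q_3$ and $Q_4$ are never violated. A database $I$ violates $\alpha\leftarrow T$ exactly when $I\div\{a\}\models\alpha\wedge T$. So the rules of $Q_1$ and $Q_2$ are violated only outside $M$. Adding any of these programs to $C$ thus keeps the set of models equal to $M$. Let $R\in M$.

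*FWR and FR.* The atoms supported at $R$ by $C\cup Q_0$ are exactly those of $S_R$. The claim follows from Theorem 1.

*GR.* Take $C\cup Q_1\cup Q_2$, and let $\emptyset\ne Y\in \mathit{Min}_R$. If $|Y|\ge2$, choose $a\in Y$. Neither $R\div Y$ nor $R\div(Y\setminus\{a\})$ is a model, so $R\div Y$ violates a rule of $Q_2$ with head on $a$. If $Y=\{a\}$, then $R\div Y$ violates a rule with head on $a$ exactly when $R\models\delta_a$. Thus (g) holds exactly for the sets in $2^{S_R}\cap \mathit{Min}_R$.

*JR and JWR.* Take $C\cup Q_1\cup Q_3\cup Q_4$. Because of $Q_4$, the set $R/Y$ is open whenever $|Y|\ge2$. The set $R/\{a\}$ triggers no rule of $Q_4$. By $(*)$, it is open exactly when $R\models\delta_a\wedge(\nu^a\vee(\delta_a)^a)$, that is, when
$$a\in S_R\quad\text{and}\quad\big(R\div\{a\}\notin M\ \text{ or }\ a\in S_{R\div\{a\}}\big).$$
The second conjunct holds if $\{a\}\in \mathit{Min}_R$. So (j) and (m) together define $2^{S_R}\cap \mathit{Min}_R$. If $\Phi$ is JWR-definable, the first conjunct implies the second, by Theorem 1 applied to $Y=\{a\}$. Then (j) defines $2^{S_R}$. □

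The next lemma shows that base 2 suffices when the target program may have disjunctive heads.

**Lemma 3.** Let $\Phi=s(P)$ with $s\in\{\mathrm{GR},\mathrm{JR}\}$. Some program with at most $|P|+2^n|P|(n+|P|)$ rules defines $\Phi$ under both JWR and JR.

**Proof:** For $R\in M$, define a family $\mathcal T_R$ of sets $Y$ as follows. For GR, require $H_P(R\div Y)\cap Y\neq\emptyset$. For JR, require that $R\div Y\notin M$ and that $R/Y$ is open. In both cases:

- $X\in\Phi_R$ if and only if all nonempty subsets of $X$ lie in $\mathcal T_R$;
- $Y\in\mathcal T_R$ implies $R\div Y\notin M$.

Each of the conditions "$R\div Y$ violates $r$", "$R/Y$ triggers $r$" and "$a\in Y$" defines a possibly empty interval $\{Y:U\subseteq Y\subseteq V\}$. So $\mathcal T_R$ is a union of at most $|P|(n+|P|)$ nonempty intervals. Each has $U\ne\emptyset$, as $\emptyset\notin\mathcal T_R$.

Let $Q$ consist of the constraints $C$ from Lemma 2 and, for every $R\in M$ and each of its intervals, the rule
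$$R[U]\cup R[V]^D\leftarrow R/V.$$
This rule is never violated. A set $R'/Y$ triggers it exactly when $R'/Y=R/Y$ and $U\subseteq Y\subseteq V$. Hence $\Phi_R\subseteq\mathrm{JWR}(Q)_R$.

For the converse, let $Y$ be critical at $R$, so that $Y\notin\mathcal T_R$. Suppose that $R/Y$ is open for $Q$. Then $Y\in\mathcal T_{R'}$ for some $R'\in M$ of the form $R\div Y'$ with $Y'\subseteq Y$. There are three cases.

- $Y'=\emptyset$ contradicts $Y\notin\mathcal T_R$.
- $Y'=Y$ gives $R'\div Y=R\in M$, which contradicts $Y\in\mathcal T_{R'}$.
- Otherwise $\emptyset\neq Y'\in\Phi_R\subseteq \mathit{Min}_R$, which contradicts $R'\in M$.

Thus $\mathrm{JWR}(Q)=\Phi$. Since $\Phi$ is minimal, $\mathrm{JR}(Q)=\Phi$ as well. □

## 6 The Size of Translations

Throughout this section $n$ is sufficiently large. Every atom $a$ left unused by a construction is excluded by the constraint $\leftarrow\mathbf{in}(a)$.

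We use a familiar observation (cf. Cruz-Filipe 2016). Let $P$ consist of constraints, and form $P^\uparrow$ by replacing each $\leftarrow B$ with $B^D\leftarrow$. Then
$$\mathrm{MR}(P)=\mathrm{FR}(P^\uparrow)=\mathrm{GR}(P^\uparrow)=\mathrm{JR}(P^\uparrow).\tag{1}$$
Indeed, suppose that $R$ is a model and $R\div Y$ violates $H\leftarrow$. Then $H$ misses $R/Y$ and meets $R[Y]$. So for $P^\uparrow$, condition (m) implies (f), (j) and (g).

**Lemma 4.** For each $s\in\{\mathrm{MR},\mathrm{FR},\mathrm{GR},\mathrm{JR},\mathrm{JWR}\}$ there is a program $P$ with $O(n^2)$ rules such that $s(P)$ is NJR-definable, but only with at least $3^{\,n-O(n\log\log n/\log n)}$ rules.

**Proof:** Put $h=\lfloor(\log_3n)/3\rfloor$, $m=3h$ and $k=\lfloor n/(m+1)\rfloor$. Take disjoint blocks $D_1,\dots,D_k$ of $m$ atoms each, and further atoms $Z=\{z_1,\dots,z_k\}$. Write $z_{k+1}=z_1$. Call block $i$ *extreme* in $R$ if $|R\cap D_i|<h$ or $|R\cap D_i|>2h$. Let $P_0$ be a set of $O(k2^m)$ constraints expressing that:

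1. if $R\cap Z=\emptyset$, then $|R\cap D_i|=h$ for all $i$;
2. $Z\not\subseteq R$;
3. if $z_i\notin R$ and $z_{i+1}\in R$, then block $i$ is extreme.

By 2 and 3, every model that meets $Z$ has an extreme block.

A *pattern* is a pair $(R,X)$ in which $R$ is a model disjoint from $Z$, and $X$ consists of $Z$ and exactly $h$ atoms from each $D_i\setminus R$. There are $g^k$ patterns, where
$$g=\frac{m!}{(h!)^3}\ge\frac{3^m}{(m+1)^2}.$$
Every pattern satisfies $X\in \mathit{Min}_R$. Indeed, for $Y\subseteq X$ the database $R\div Y=R\cup Y$ has no extreme block. If it is a model, it is therefore disjoint from $Z$, and condition 1 gives $Y=\emptyset$.

*Claim.* Let $Q$ be a normal program with the same models as $P_0$. If $R/X$ is open for $Q$ for every pattern, then $|Q|\ge g^{k-1}$.

By $(*)$, a rule triggered by $R/X$ has the form $\mathbf{out}(a)\leftarrow B$ with $a\in X$ and $B\subseteq R/X$. Let $l$ be the index with $a\in D_l\cup\{z_l\}$. Take $i\ne l$ and $b\in D_i\setminus X$. We show that $B$ mentions $b$.

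Form $R'$ from $R$ by adding $a$ and all of $Z\setminus\{z_i\}$, and by changing block $i$ as follows. If $b\in R$, delete $b$. Otherwise add $b$ and all of $X\cap D_i$. Block $i$ now has $h-1$ or $2h+1$ atoms, so $R'$ is a model. It contains $a$ and agrees with $R$ outside $X\cup\{b\}$. If $B$ did not mention $b$, then $R'$ would violate the rule.

Thus the rule determines both $R$ and $X$ on every block except $D_l$. At most $g$ patterns trigger it, which proves the claim.

Now $\log_3 g^{k-1}\ge(k-1)(m-2\log_3(m+1))=n-O(n\log\log n/\log n)$. This proves the lemma for MR, and by (1) for FR, GR and JR.

For JWR, let $E=\{\mathbf{in}(z):z\in Z\}$. Form $P_1$ by adding to $P_0$ the rules
$$E\cup\{\mathbf{out}(z_i)\}\leftarrow\qquad\text{and}\qquad E\cup\{\mathbf{out}(a)\}\leftarrow\{\mathbf{in}(u):u\in U\}\cup\{\mathbf{out}(v):v\in V\},$$
for all $i$, all disjoint $U,V\subseteq D_i$ of size $h$, and all $a\in D_i\setminus(U\cup V)$. These are $k+kgh=O(n^2)$ rules. They hold in all models of $P_0$. Every pattern satisfies (j) for $P_1$. By the claim and Theorem 1, it remains to show that $\Phi=\mathrm{JWR}(P_1)$ is minimal. Let $X\in\Phi_R$.

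Suppose first that $R\cap Z=\emptyset$. By (f), $X$ contains no atom of $R$ and no unused atom. If $Y=X\cap D_i$ is nonempty, then by $(*)$ the set $R/Y$ triggers a rule of the second kind for block $i$. Its body mentions $2h$ atoms of $D_i\setminus Y$, so $|Y|\le h$. Hence $X\subseteq X'$ for some pattern $(R,X')$, and $X\in \mathit{Min}_R$.

Suppose next that $R\cap Z\ne\emptyset$. Every nonempty head contains $E$, so an atom $a$ can be supported only if $R\cap Z=\{a\}$. In that case $R\div\{a\}$ has an extreme block and is disjoint from $Z$, so it is not a model. Again $X\in \mathit{Min}_R$. □

**Lemma 5.** Let $(s,t)$ be one of (MR, JWR), (FWR, NJR), (GR, JR) and (NJR, GR). There is a program $P$ with $O(n^2)$ rules such that $s(P)$ is $t$-definable, but only with at least $2^{\,n-O(n/\log n)}$ rules.

**Proof:** Put $m=\lfloor\log_2n\rfloor$ and $k=\lfloor(n-1)/(m+1)\rfloor$. Take disjoint blocks $D_1,\dots,D_k$ of size $m$, with union $D$, and further atoms $Z=\{z_0,\dots,z_k\}$. All programs below have $O(k2^m)$ rules, and $(m-1)(k-1)=n-O(n/\log n)$.

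For $x\subseteq D$, let $\pi_i(x)=|x\cap D_i|\bmod2$ and $R_x=x\cup\{z_i:i\geq 1,\ \pi_i(x)=1\}$. Call $x$ *even* if all $\pi_i(x)$ are zero. Call it a *neighbor* if it differs from an even set in exactly one atom. A conjunction of literals over $D$ that holds in some even set and in no neighbor must mention every atom of $D$. Therefore:

$(\dagger)$ A DNF over $D$ that holds in all even sets and in no neighbor has at least $2^{(m-1)k}$ terms.

Reading atoms as bits, consider the equations
$$z_0+z_i\equiv\pi_i(x)\pmod 2\qquad(1\le i\le k).\tag{2}$$
For each $x$ their solutions are $R_x$ and $R_x\div Z$.

*(MR, JWR).* Let $P_a$ be a set of constraints expressing (2) and $Z\not\subseteq R$. Its models are all the $R_x$, and the $R_x\div Z$ with $x$ not even. So $\Phi=\mathrm{MR}(P_a)$ satisfies
$$Z\in\Phi_{R_x}\text{ if $x$ is even, and $Z$ is critical at $R_x$ otherwise.}\tag{3}$$
The operator is JWR-definable by Corollary 1. If $\mathrm{JWR}(Q)=\Phi$, then $R_x/Z$ is open for $Q$ exactly when $x$ is even. For a fixed rule, the set of $x$ for which $R_x/Z$ triggers it is empty or is defined by a conjunction of literals. Apply $(\dagger)$.

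*(FWR, NJR).* Add to $P_a$ the rules $\mathbf{out}(z_l)\leftarrow\mathbf{out}(z_0),\dots,\mathbf{out}(z_k)$ for $0\le l\le k$. Under FWR we obtain $\Phi_R=2^Z$ when $R=R_x=x$ for an even $x$, and $\Phi_R=\{\emptyset\}$ for all other models. This operator is minimal, hence NJR-definable.

Let $\mathrm{NJR}(Q)=\Phi$ and let $x$ be even. By $(*)$, $R_x/Z$ triggers some rule $\mathbf{out}(z_l)\leftarrow B$ of $Q$. For $i\in\{1,\dots,k\}\setminus\{l\}$ and $b\in D_i$, the database $(x\div\{b\})\cup(Z\setminus\{z_i\})$ is a model containing $z_l$. So $B$ must mention $b$. Each rule thus serves at most $2^{m-1}$ even sets, and $|Q|\ge2^{(m-1)(k-1)}$.

*(GR, JR).* Express the $i$th equation of (2) by one rule for each assignment to $D_i\cup\{z_0,z_i\}$ that falsifies it. The body describes the assignment on $D_i$. The head consists of the duals of its literals on $z_0$ and $z_i$. Add
$$\leftarrow\mathbf{in}(z_0),\qquad \mathbf{out}(z_0)\leftarrow\mathbf{in}(z_1),\dots,\mathbf{in}(z_k).$$
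The models are the $R_x$, so $Z\in \mathit{Min}_{R_x}$ for all $x$.

If $\emptyset\ne Y\subsetneq Z$, then for some $i\geq1$ exactly one of $z_0,z_i$ lies in $Y$. So $R_x\div Y$ violates a rule whose head mentions both. The database $R_x\div Z$ violates a rule with a nonempty head exactly when $x$ is even, and that head is $\mathbf{out}(z_0)$. Hence the GR operator $\Phi$ of this program satisfies (3). It is JR-definable by Corollary 1. If $\mathrm{JR}(Q)=\Phi$, then $R_x/Z$ is open for $Q$ exactly when $x$ is even, because $Z\in \mathit{Min}_{R_x}$. Apply $(\dagger)$ as before.

*(NJR, GR).* Take constraints whose models are the databases $R_x\cup\{z_0\}$. Add the normal rules
$$\mathbf{in}(z_0)\leftarrow\mathbf{out}(z_1),\dots,\mathbf{out}(z_k),\qquad \mathbf{in}(z_0)\leftarrow\mathbf{in}(z_i),\qquad \mathbf{in}(z_i)\leftarrow\mathbf{in}(z_0),y[D_i],$$
for $1\le i\le k$ and all $y\subseteq D_i$ of odd size. They hold in all these models. Let $\Phi$ be the NJR operator of the program.

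We first check that $\Phi$ is GR-definable. Let $X\in\Phi_R$ and $I=R\div X$. Only atoms of $Z$ occur in heads, so $X\subseteq Z$, and a critical set containing an atom outside $Z$ is a singleton. No $Y\subseteq Z$ is critical at $I\div Y$. Indeed, the model $I\div Y$ would agree with $R$ outside $Z$ and hence equal $R$, giving $Y=X\in\Phi_R$. So $K(I)\cap X=\emptyset$, and Theorem 1 applies.

Let $\mathrm{GR}(Q)=\Phi$. For even $x$ we have $\{z_0\}\in\Phi_{x\cup\{z_0\}}$, so $z_0\in H_Q(x)$. Now let $x$ be a neighbor with odd block $i$, and put $Y=\{z_0,z_i\}$ and $R=x\cup Y$. For the normal program above, $R/\{z_0\}$ and $R/\{z_i\}$ are open and $R/Y$ is closed. So $Y$ is critical at $R$, and $z_0\notin H_Q(x)$. Apply $(\dagger)$ to the conditions under which $x$ violates the rules of $Q$ whose heads mention $z_0$. □

We can now state the extended correspondence theorem.

**Theorem 2.** Let $P$ be a program over $n$ atoms, normal if $s=\mathrm{NJR}$. A program $Q$ over the same atoms with $t(Q)=s(P)$ exists if and only if $s(P)$ satisfies the condition for $t$ in Theorem 1. When it exists, its worst-case size is given by the following table.

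| Source $s$ \ Target $t$ | WR, MR, FWR, FR | GR | JR | JWR | NJR |
|---|---|---|---|---|---|
| WR | poly | poly | poly | poly | poly |
| FWR | poly | poly | poly | poly | 2 |
| MR, FR | poly | poly | poly | 2 | 3 |
| GR | poly | poly | 2 | 2 | 3 |
| JR | poly | 2 | poly | 2 | 3 |
| JWR | poly | 2 | poly | poly | 3 |
| NJR | poly | 2 | poly | poly | poly |

An entry "poly" means that $(n+|P|)^{O(1)}$ rules suffice. An entry $\beta\in\{2,3\}$ means that $\beta^n(n+|P|)^{O(1)}$ rules suffice and that, for all large $n$, some translatable $P$ with $O(n^2)$ rules requires $\beta^{\,n-o(n)}$ rules.

**Proof:** The first statement is Theorem 1. Let $\Phi=s(P)$ be $t$-definable, with $s\ne t$. The polynomial entries fall into five cases.

- If $t\in\{\mathrm{WR},\mathrm{MR}\}$, then $\Phi$ is determined by its models. Take $Q=P$.
- For (NJR, JR), (NJR, JWR) and (JWR, JR), the operator is minimal. Take $Q=P$.
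- If $t\in\{\mathrm{FWR},\mathrm{FR}\}$, or if $t=\mathrm{JWR}$ and $s\in\{\mathrm{WR},\mathrm{FWR}\}$, use Lemma 2.
- If $t\in\{\mathrm{GR},\mathrm{JR}\}$ and $s\in\{\mathrm{WR},\mathrm{MR},\mathrm{FWR},\mathrm{FR}\}$, then $\Phi$ is minimal and hence FR-definable by Theorem 1. Use Lemma 2.
- For (WR, NJR), minimality forces $|M|\le1$. Use the literals of the unique model as facts, or two contradictory constraints if there is no model.

The remaining upper bounds for targets GR and NJR are in Theorem 1. Those for targets JR and JWR follow from Lemma 3, preceded by Lemma 2 when $s\in\{\mathrm{MR},\mathrm{FR}\}$.

Lemma 4 gives the lower bounds with base 3. Lemma 5 gives four of those with base 2. Its bound for (MR, JWR) extends to sources FR, GR and JR by (1). Its bound for (NJR, GR) extends to sources JR and JWR, since the three semantics agree on normal programs. □

## 7 Translations with Auxiliary Atoms

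**Definition 3 (Simulation).** A program $Q$ over $At'\supseteq At$ *$t$-simulates* an operator $\Phi$ over $At$ if
$$\Phi(I)=\{R'\cap At:R'\in t(Q)(I)\}\qquad\text{for all }I\subseteq At.$$
The simulation is *faithful* if the map $R'\mapsto R'\cap At$ is injective on $t(Q)(I)$ for each such $I$. In this section, the *size* of a program is its number of atoms plus its number of rules. □

Thus the auxiliary atoms are initially absent and are discarded from the result.

Let $\mathbf y$ be a list of Boolean variables that includes $r_a$ and $d_a$ for all $a\in At$. An assignment to $\mathbf y$ *codes* the pair $(\{a:r_a=1\},\{a:d_a=1\})$. All CNFs below have no empty clause.

**Lemma 6.** Let $\Phi$ be convex.

1. Suppose that $X\in\Phi_R$ exactly when some assignment coding $(R,X)$ satisfies a CNF $\chi(\mathbf y)$. From $\chi$ and $\mathbf y$ one can compute, in polynomial time, a normal program that simulates $\Phi$ under each of FWR, NJR, FR, GR, JR and JWR.
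2. Suppose that $X\in\Phi_R$ exactly when some assignment coding $(R,X)$ makes a CNF $\psi(\mathbf y,\mathbf w)$ unsatisfiable in $\mathbf w$. From $\psi$ and its lists of variables one can compute, in polynomial time, a program that simulates $\Phi$ under each of FR, GR, JR and JWR.

**Proof:** Introduce atoms $v^0,v^1$ for every variable $v$. For a clause $c$, let $F(c)$ contain $\mathbf{in}(v^0)$ for each variable $v$ occurring positively in $c$, and $\mathbf{in}(v^1)$ for each occurring negatively. Both programs contain, for all $y\in\mathbf y$ and $a\in At$, the rules
$$\mathbf{in}(y^0)\leftarrow\mathbf{out}(y^1),\qquad \mathbf{in}(y^1)\leftarrow\mathbf{out}(y^0),\qquad \leftarrow\mathbf{in}(y^0),\mathbf{in}(y^1),$$
$$\leftarrow\mathbf{in}(a),\mathbf{in}(r_a^0),\qquad \leftarrow\mathbf{out}(a),\mathbf{in}(r_a^1),$$
$$\mathbf{in}(a)\leftarrow\mathbf{in}(r_a^1),\mathbf{in}(d_a^1),\qquad \mathbf{out}(a)\leftarrow\mathbf{in}(r_a^0),\mathbf{in}(d_a^1).$$
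In case 1, add $\leftarrow F(c)$ for each clause $c$ of $\chi$. In case 2, use two more atoms $\mathit{sat}$ and $\mathit{ok}$. For all $w\in\mathbf w$, $b\in\{0,1\}$ and clauses $c$ of $\psi$, add
$$\mathbf{in}(w^0)\,|\,\mathbf{in}(w^1)\leftarrow,\qquad \mathbf{in}(w^b)\leftarrow\mathbf{in}(\mathit{sat}),\qquad \mathbf{in}(\mathit{sat})\leftarrow F(c),$$
$$\mathbf{in}(\mathit{ok})\leftarrow\mathbf{in}(\mathit{sat}),\qquad \leftarrow\mathbf{out}(\mathit{ok}).$$

*Soundness.* Let $R'$ be a result for $I\subseteq At$ under one of the listed semantics. Being a model, it selects an assignment to $\mathbf y$ that codes a pair $(R,X)$ with $R=R'\cap At$. By Lemma 1 all changed atoms are supported, so $I\div R\subseteq X$. By convexity it suffices to prove $X\in\Phi_R$. In case 1 this follows from the constraints $\leftarrow F(c)$.

In case 2, the atom $\mathit{ok}$ has been inserted and must be supported. So $R'$ contains $\mathit{sat}$, and hence every $w^b$. Suppose that an assignment $\tau$ to $\mathbf w$ satisfies $\psi$ together with the selected assignment. Put
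$$Y=\{\mathit{sat}\}\cup\{w^{1-\tau(w)}:w\in\mathbf w\}.$$
Then $R'\div Y$ is a model and $R'/Y$ is closed. So (m), (g) and (j) all fail, a contradiction. Hence $X\in\Phi_R$.

*Completeness.* Let $R\in\Phi(I)$, and choose a witnessing assignment that codes $(R,I\div R)$. Let $R'$ consist of $R$ and the atoms $y^b$ describing this assignment. In case 2, also include $\mathit{sat}$, $\mathit{ok}$ and all $w^b$. Then $R'$ is a model.

For each nonempty $Y\subseteq I\div R'$, we exhibit a rule whose body lies in $R'/Y$ and whose head is a nonempty subset of $R'[Y]$. This gives all of (m), (f), (j) and (g). Use the first case that applies.

1. If some $y^b\in Y$, take $\mathbf{in}(y^b)\leftarrow\mathbf{out}(y^{1-b})$.
2. If some $a\in At$ lies in $Y$, take the rule with head $\ell_R(a)$.
3. If $w^0,w^1\in Y$ for some $w$, take the disjunctive rule for $w$.
4. If $\mathit{sat}\in Y$, choose $\tau$ with $w^{\tau(w)}\notin Y$ for all $w$. Some clause $c$ of $\psi$ is then false. Take $\mathbf{in}(\mathit{sat})\leftarrow F(c)$.
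5. Otherwise $Y$ contains $\mathit{ok}$ or some $w^b$. Take the rule that derives it from $\mathbf{in}(\mathit{sat})$. □

We also need a theorem of Alon and Boppana (1987). For $c=\lfloor\frac14(v/\log v)^{2/3}\rfloor$, every monotone circuit that decides whether a graph on $v$ vertices has a $c$-clique has size $2^{\Omega((v/\log v)^{1/3})}$.

**Theorem 3.**

1. For $t\notin\{\mathrm{WR},\mathrm{MR}\}$, an operator has a $t$-simulation if and only if it is convex.
2. A $t$-simulation of $s(P)$ is computable in polynomial time if $t\in\{\mathrm{FR},\mathrm{GR},\mathrm{JR},\mathrm{JWR}\}$, for any $s$. The same holds if $t\in\{\mathrm{FWR},\mathrm{NJR}\}$ and $s\in\{\mathrm{WR},\mathrm{FWR},\mathrm{NJR}\}$.
3. Fix $t\in\{\mathrm{FWR},\mathrm{NJR}\}$ and $s\in\{\mathrm{MR},\mathrm{FR},\mathrm{GR},\mathrm{JR},\mathrm{JWR}\}$. All operators $s(P)$ have $t$-simulations of size polynomial in the size of $P$ if and only if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
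4. Let $s\in\{\mathrm{MR},\mathrm{FR},\mathrm{GR},\mathrm{JR}\}$. For infinitely many $n$ there is a program $P$ over $n$ atoms, of size $n^{O(1)}$, such that every faithful NJR-simulation of $s(P)$ has size $2^{n^{\Omega(1)}}$.

**Proof:** (1) Let $R'\in t(Q)(I)$ and $R=R'\cap At$. If $J\subseteq At$ and $J\div R\subseteq I\div R$, then $J\div R'\subseteq I\div R'$. So $R'\in t(Q)(J)$, and the simulated operator is convex. Conversely, the finite relation $X\in\Phi_R$ is defined by some CNF, and Lemma 6(1) applies.

(2) By Definition 1, deciding $X\in s(P)_R$ is in coNP. For WR, FWR and NJR it takes polynomial time. For NJR, one checks that $R$ is a model and that forward chaining from $R/X$ yields all of $R[At]$. The Cook–Levin construction now supplies $\psi$ or $\chi$ for Lemma 6.

(3) If $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the relation $X\in s(P)_R$ has nondeterministic circuits of polynomial size. These give a CNF $\chi$ of polynomial size for Lemma 6(1).

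For the converse, fix $c\le v$. Take an atom $e_{uu'}$ for each unordered pair of vertices from $\{1,\dots,v\}$, and atoms $p_{i,u}$ for $1\le i\le c$ and $1\le u\le v$. Let $P_{v,c}$ consist of the constraints
$$\leftarrow\mathbf{in}(b),\mathbf{out}(p_{i,1}),\dots,\mathbf{out}(p_{i,v}),$$
$$\leftarrow\mathbf{in}(p_{i,u}),\mathbf{in}(p_{j,u}),\qquad \leftarrow\mathbf{in}(p_{i,u}),\mathbf{in}(p_{j,u'}),\mathbf{out}(e_{uu'}),$$
for all atoms $b$, all $i$, all $j\ne i$, all $u$ and all $u'\ne u$. The empty database is a model. For a graph $\Gamma$, let $I_\Gamma$ consist of its edge atoms and all the $p_{i,u}$. Then $I_\Gamma$ contains a nonempty model exactly when $\Gamma$ has a $c$-clique. Hence
$$\emptyset\in\mathrm{MR}(P_{v,c})(I_\Gamma)\iff\Gamma\text{ has no $c$-clique}.\tag{4}$$

By part (2), $\mathrm{MR}(P_{v,c})$ has an $s$-simulation of polynomial size. Simulations compose. So the assumed property of $(s,t)$ gives it a $t$-simulation $Q$ of polynomial size. With $Q$ as advice, one verifies the left side of (4) by guessing $R'$ disjoint from $At$ and checking $R'\in t(Q)(I_\Gamma)$ in polynomial time. Thus a coNP-complete problem lies in NP/poly.

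(4) Choose $c$ as in the theorem of Alon and Boppana. Let $Q$ be a faithful NJR-simulation of $\mathrm{MR}(P_{v,c})$, of size $\sigma$. Exactly one $R_0\in\mathrm{NJR}(Q)(\emptyset)$ is disjoint from $At$.

Suppose that $R'\in\mathrm{NJR}(Q)(I_\Gamma)$ is disjoint from $At$. Then $\emptyset\div R'\subseteq I_\Gamma\div R'$, so convexity gives $R'\in\mathrm{NJR}(Q)(\emptyset)$. Hence $R'=R_0$. By (4), $\Gamma$ has no $c$-clique exactly when forward chaining from $R_0/(I_\Gamma\div R_0)$ yields all of $R_0[At']$.

This starting set consists of a fixed set of auxiliary literals and the literals $\mathbf{out}(e_{uu'})$ for the non-edges of $\Gamma$. Forward chaining stays within $R_0[At']$ and ends within $\sigma$ rounds. Unrolling it gives a monotone circuit with $O(\sigma^3)$ gates whose inputs indicate the non-edges. Its De Morgan dual is a monotone circuit for $c$-clique. Therefore $\sigma\ge2^{\Omega((v/\log v)^{1/3})}$.

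Since $n\le2v^2$, this proves the assertion for MR. Equation (1) transfers it to FR, GR and JR. □

## 8 Conclusion

The theorem of Caroprese and Truszczyński shows that the choice between the two syntaxes does not matter. Theorems 1 and 2 determine how much the choice among the eight semantics matters. Over a fixed set of at least three atoms, normal revision programs are strictly more expressive than active integrity constraints under founded repairs, yet they may need $3^{n-o(n)}$ rules to express a policy of polynomial size. Under justified repairs, disjunctive heads add no expressive power, but they reduce that cost to a polynomial.

Several questions remain. The classification does not cover the well-founded repairs of Cruz-Filipe et al. (2013) or the stable repairs of Bogaerts and Cruz-Filipe (2018). Some of our translations use tautological rules such as $\mathbf{in}(a)\,|\,\mathbf{out}(a)\leftarrow$, and forbidding them may change some entries of the table. Finally, Theorem 3(4) gives a lower bound for faithful simulations by normal programs, and we do not know the optimal size of faithful simulations in general.

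## References

Alon, N. and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1–22.

Armstrong, W. W. 1974. Dependency structures of data base relationships. In *Proc. IFIP Congress*.

Bienvenu, M. and Bourgaux, C. 2023. Inconsistency handling in prioritized databases with universal constraints: Complexity analysis and links with active integrity constraints. In *Proc. KR*. arXiv:2306.03523.

Bogaerts, B. and Cruz-Filipe, L. 2018. Fixpoint semantics for active integrity constraints. *Artificial Intelligence* 255, 43–70.

Cadoli, M., Donini, F. M., Liberatore, P. and Schaerf, M. 2000. Space efficiency of propositional knowledge representation formalisms. *Journal of Artificial Intelligence Research* 13, 1–31.

Caroprese, L., Greco, S., Sirangelo, C. and Zumpano, E. 2006. Declarative semantics of production rules for integrity maintenance. In *Proc. ICLP*.

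Caroprese, L. and Truszczyński, M. 2011. Active integrity constraints and revision programming. *Theory and Practice of Logic Programming* 11, 905–952. arXiv:1009.2270.

Cruz-Filipe, L. 2016. Grounded fixpoints and active integrity constraints. In *Technical Communications of ICLP*. arXiv:1607.05412.

Cruz-Filipe, L., Gaspar, G., Engrácia, P. and Nunes, I. 2013. Computing repairs from active integrity constraints. In *Proc. TASE*.

Dunham, B. and Fridshal, R. 1959. The problem of simplifying logical expressions. *Journal of Symbolic Logic* 24, 17–19.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Feuillade, G., Herzig, A. and Rantsoudis, C. 2019. A dynamic logic account of active integrity constraints. *Fundamenta Informaticae* 169(3).

Gogic, G., Kautz, H., Papadimitriou, C. and Selman, B. 1995. The comparative linguistics of knowledge representation. In *Proc. IJCAI*.

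Grigni, M. and Sipser, M. 1992. Monotone complexity. In *Boolean Function Complexity*. Cambridge University Press.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *Journal of Applied Non-Classical Logics* 16, 35–86.

Katsuno, H. and Mendelzon, A. O. 1991. On the difference between updating a knowledge base and revising it. In *Proc. KR*.

Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7, 261–268.

Marek, V. W. and Truszczyński, M. 1998. Revision programming. *Theoretical Computer Science* 190, 241–277.

Przymusinski, T. C. and Turner, H. 1997. Update by means of inference rules. *Journal of Logic Programming* 30, 125–143.

Selman, B. and Kautz, H. 1996. Knowledge compilation and theory approximation. *Journal of the ACM* 43, 193–224.

Strass, H. 2015. Expressiveness of two-valued semantics for abstract dialectical frameworks. *Journal of Artificial Intelligence Research* 54, 193–231.
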